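# Almost Everywhere Convergence and Sharp Rates of Subspace Correction Methods for Elliptic Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study multiplicative subspace correction for the Rayleigh quotient, with exact subspace solves. The method converges to the lowest eigenvalue from almost every initial vector, provided the first subspace of the sweep has the smallest Ritz value and a corresponding Ritz vector is not an eigenvector. No sign condition and no relation between the coarse grid and the spectral gap is needed. When the local subspaces are small, we bound the progress of every sweep, in every gap of the spectrum, through the contraction number of the linear method. For a simple lowest eigenvalue we give matching upper bounds. A block version converges from every start at a gap-independent rate once the coarse meshsize is below a gap-independent threshold.

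## 1.1 Introduction

Successive minimization of the Rayleigh quotient over subdomains goes back to Kaschiev [Kas88] and Maliassov [Mal92]. Chan and Sharapov [CS96], [CS02] added a coarse grid and stated two results. The one-level method converges to the lowest eigenpair from a positive vector. The two-level method has a rate independent of the meshsize and of the number of subdomains, after sufficiently many iterations.

Other results also restrict the starting point. Lui [Lui96] treated two subdomains and an initial Rayleigh quotient below $\lambda_2$. For the multigrid method of Mandel and McCormick [MM89], Cai, Mandel and McCormick [CMM97] proved local convergence of the V-cycle and global convergence of a full multigrid version. The recent additive method of Hassan, Stamm and Theisen [HST26] uses the same local problems.

Non-asymptotic estimates are known for methods that use the decomposition as a preconditioner. These include the sharp bound of Knyazev and Neymeyr [KN03], the larger region of convergence in [AKSV24], and the cluster robust two-level estimate of Liang, Wang and Xu [LWX22]. The last assumes a gap after the cluster and a coarse grid that resolves it.

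In this work we prove the following.

- Under the condition in the abstract, almost every initial vector leads to $\lambda_1$, even if the coarse grid cannot separate $\lambda_1$ from $\lambda_2$ (Theorem 1).
- If the local subspaces are small, an explicit estimate holds from the first sweep and between any two consecutive eigenvalues (Theorem 2).
- For a simple $\lambda_1$, the worst-case rate tends to that of the linear solver as the coarse grid is refined (Theorem 3). For the Laplacian on a convex polygon, with $\lambda_2H^2$ small and at least two refinements, we find its exact order in the gap and in $H$ (Theorem 4).
- With a block size chosen on a sufficiently fine coarse grid, neither the initial guess nor any gap affects the bound (Theorem 5 and Corollary 1).

We do not bound the time spent very close to a higher eigenvalue. Nor do we describe the exceptional null set, so Theorem 1 does not contain the statement of [CS96] on positive vectors.

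The plan of Theorem 1 is the stable manifold argument of Lee et al. [LPP19]. That argument needs a nonsingular Jacobian, whereas the Jacobian of our iteration is singular at every point. Lemma 1 removes this obstacle. We also use the Ostrowski–Reich energy argument, the telescoping identity of the linear theory [BPWX91], and variants of Temple's inequality.

## 1.2 Subspace correction for eigenvalue problems

A conforming discretization of

$$-\nabla\cdot(\mathsf a\nabla u)+pu=\lambda u\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0, \tag{1.1}$$

with $\mathsf a$ bounded and uniformly positive definite and $p\ge0$ bounded, gives

$$Au=\lambda Mu,\qquad u\in V=\mathbb R^n. \tag{1.2}$$

Until Section 1.4 we use only that $A$ and $M$ are symmetric positive definite. Put

$$a(u,v)=u^TAv,\quad b(u,v)=u^TMv,\quad \|u\|^2=a(u,u),\quad |u|^2=b(u,u),\quad \rho(u)=\|u\|^2/|u|^2 .$$

The eigenvalues are $\lambda_1\le\dots\le\lambda_n$, with $b$-orthonormal eigenvectors $\varphi_k$. With $K=A^{-1}M$, the residual is $r(u)=u-\rho(u)Ku$.

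Let $V=V_0+\dots+V_J$, where the nonzero subspaces $V_i$ may overlap or repeat. Write $\sigma_i=\min_{V_i}\rho$ and $\sigma=\min_i\sigma_i$.

**Algorithm 1 (One sweep, $u\mapsto Tu$)**

> for $i=0:J$
> &emsp;replace $u$ by a minimizer of $\rho$ on $\operatorname{span}\{u\}+V_i$
> end

If $V_0$ is the coarse space, this is the cycle of [CS96] entered at the coarse correction. In the one-level method $V_0$ is the first subdomain space.

Suppose that $u\notin V_i$ and that the minimum in step $i$ is less than $\sigma_i$. By interlacing it is then a simple Ritz value. Hence there is exactly one minimizer of the form $T_iu=u+d$ with $d\in V_i$, and it is real analytic in $u$. With this scaling, $T=T_J\cdots T_0$ is an analytic map, homogeneous of degree one, of the open set $\mathcal D=\{u\ne0:\rho(u)<\sigma\}$ into itself.

**Theorem 1**

*(a) For every $u\in\mathcal D$ the iterates $T^ku$ converge to an eigenvector. Outside a relatively closed set of measure zero, its eigenvalue is $\lambda_1$.*

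*(b) Suppose that $\sigma_0=\sigma$ and that some minimizer of $\rho$ on $V_0$ is not an eigenvector of (1.2). Then for almost every $u\in V$ the iterates converge to an eigenvector for $\lambda_1$.*

Eigenvalues may be multiple. The hypothesis on the minimizer cannot be dropped. To see this, let $\lambda_1<\lambda_2<\lambda_3$, $V_0=\operatorname{span}\{\varphi_2\}$ and $\sigma_i>\lambda_2$ for $i\geq1$. Then all vectors near $\varphi_3$ are sent to $\varphi_2$ and stay there.

A singular map can send an open set into a null set. The next lemma excludes this for trapped sets of analytic maps.

**Lemma 1** *Let $\mathcal D\subset\mathbb R^n$ be open and connected, let $T:\mathcal D\to\mathcal D$ be real analytic, and let $O\subset\mathcal D$ be open. If $W=\{y:T^ly\in O\text{ for all }l\ge0\}$ is a null set, then so is $T^{-k}(W)$ for every $k$.*

*Proof.* By the chain rule, the maximal rank of $DT^k$ on $\mathcal D$ is nonincreasing in $k$. It therefore has a constant value $r$ for $k\ge k_0$, with some $k_0\ge1$. The set $O'=\{y:T^ly\in O,\ 0\le l<k_0\}$ is open, and

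$$W=O'\cap T^{-k_0}(W).$$

If $r=0$, then $T^{k_0}$ is constant, so $W$ is open and hence empty. Let $r\ge1$ and fix $k$. Some $r\times r$ minor of $DT^{k+k_0}$ is a nonzero analytic function, so this Jacobian has rank $r$ outside a null set.

Take $x\in T^{-k}(W)$ at which the rank is $r$, and put $y=T^kx$. Then $DT^{k_0}(y)$ has rank at least $r$, so $DT^{k_0}$ has rank exactly $r$ near $y$. By the constant rank theorem, some neighborhood of $y$ in $O'$ has coordinates $(s,t)\in I\times I'\subset\mathbb R^r\times\mathbb R^{n-r}$ in which $T^{k_0}$ depends only on $s$. In these coordinates $W$ is a product $Z\times I'$, and $Z$ is null by Fubini's theorem.

Near $x$, the map $T^{k+k_0}$ factors through $s\circ T^k$. Hence $s\circ T^k$ is a submersion at $x$, and the preimage of $Z$ is null near $x$. Countably many such neighborhoods cover all the points $x$ considered. ∎

*Proof of Theorem 1.*

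*Step 1: every orbit in $\mathcal D$ converges.* Put $u^k=T^ku$. The vectors $v_k=u^k/|u^k|$ lie in a compact subset of $\mathcal D$, and $\rho(v_k)$ decreases to some $\lambda<\sigma$. At an accumulation point $v$ we have $\rho(Tv)=\rho(v)$, so $T_iv=v$ for all $i$. Then $r(v)$ is $a$-orthogonal to every $V_i$, so it vanishes. Thus $\lambda$ is an eigenvalue, and the $b$-distance $t_k$ from $v_k$ to its eigenspace $Y$ tends to zero.

The form $B=a-\lambda b$ is positive definite on each $V_i$. Let $Q_i$ be the $B$-orthogonal projection onto $V_i$. Every $\varphi\in Y\setminus\{0\}$ is fixed by $T_i$, and $D\rho(\varphi)=0$. Differentiating the equation

$$a(T_iu,v)=\rho(T_iu)\,b(T_iu,v),\qquad v\in V_i,$$

at $\varphi$ gives $DT_i(\varphi)=I-Q_i$. Hence $DT(\varphi)=S:=(I-Q_J)\cdots(I-Q_0)$.

The factor $I-Q_i$ lowers $B(w,w)$ by $B(Q_iw,Q_iw)$. So the quadratic form $B(w,w)-B(Sw,Sw)$ is nonnegative. It vanishes exactly when all $Q_iw=0$, that is, on $Y$. Consequently

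$$B(w,w)-B(Sw,Sw)\ge c\operatorname{dist}(w,Y)^2,\qquad |B(w,w)|\le C\operatorname{dist}(w,Y)^2. \tag{1.3}$$

The positive constants in this proof may depend on the problem.

Write $v_k=\varphi+w$ with $\varphi\in Y$ and $|w|=t_k$. Then $Tv_k=\varphi+Sw+O(t_k^2)$. For large $k$, (1.3) gives

$$\rho(v_k)-\rho(v_{k+1})=B(w,w)-B(Sw,Sw)+O(t_k^3)\ge \tfrac c2t_k^2,\qquad 0\le\rho(v_k)-\lambda\le Ct_k^2 .$$

Thus $\rho(v_k)-\lambda$ and $t_k$ decay geometrically. Since $|u^{k+1}-u^k|\le Ct_k|u^k|$, the sequence $u^k$ converges to a nonzero vector of $Y$.

*Step 2: trapped sets are null.* Let $\varphi$ be an eigenvector with $\lambda_1<\lambda<\sigma$. We have $B(\varphi_1,\varphi_1)<0$, so (1.3) shows that $-B(S^k\varphi_1,S^k\varphi_1)$ grows geometrically. Hence $S$ has an eigenvalue of modulus greater than one.

Split $V=V^+\oplus V^-$ according to the eigenvalues of $S$ outside and inside the closed unit disk. Choose $1<\mu_-<\mu_+$ and a norm $\|w\|_*=\max(\|w^+\|_*,\|w^-\|_*)$ such that

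$$\|Sw^+\|_*\ge\mu_+\|w^+\|_*,\qquad \|Sw^-\|_*\le\mu_-\|w^-\|_* .$$

Take a ball $O\subset\mathcal D$ about $\varphi$ on which $\|DT-S\|_*\le(\mu_+-\mu_-)/2$.

Suppose two orbits stay in $O$ and their initial difference $w$ satisfies $\|w^+\|_*\ge\|w^-\|_*$. This inequality then persists, and $\|w^+\|_*$ grows by a factor of at least $(\mu_++\mu_-)/2>1$ in each step. Since $O$ is bounded, $w=0$. So the Borel set $W$ of Lemma 1 meets each translate of $V^+$ in at most one point, and $W$ is null.

*Step 3: proof of (a).* If $\sigma\le\lambda_2$, Step 1 suffices. Otherwise $\mathcal D$ is connected. Indeed, shrinking the components with $\lambda_k\ge\sigma$ deforms it onto a punctured subspace of dimension at least two.

Countably many balls from Step 2 cover the eigenvectors with eigenvalue in $(\lambda_1,\sigma)$. An orbit that converges to such a vector eventually stays in one of these balls. By Lemma 1, the initial vectors of these orbits form a null set $\mathcal B$. This set is relatively closed, because it consists of those $u\in\mathcal D$ for which no $\rho(T^ku)$ is below the least eigenvalue exceeding $\lambda_1$.

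*Step 4: proof of (b).* Let $\psi$ be the minimizer in the hypothesis. Its residual is nonzero and $a$-orthogonal to $V_0$. Write $V=V_0\oplus V'$. For almost every $y\in V'$ we have $a(r(\psi),y)\ne0$. For such $y$,

$$(a-\sigma_0b)(\psi+ty,\psi+ty)=2t\,a(r(\psi),y)+O(t^2)$$

takes negative values, so $T_0y\in\mathcal D$.

All vectors of $y+V_0$ have the same image under $T_0$, and $(y+V_0)\cap\mathcal D$ is a nonempty open subset of $y+V_0$. If $T_0y\in\mathcal B$, this whole subset lies in $\mathcal B$. By (a) and Fubini's theorem, this occurs only for a null set of $y\in V'$. ∎

## 1.3 Coarse grid correction and convergence rate

Let $P_i$ be the $a$-orthogonal projection onto $V_i$, and put $E=(I-P_J)\cdots(I-P_1)$. Three numbers describe the decomposition.

The first is $\gamma=\|E(I-P_0)\|<1$, the contraction number of the same sweep applied to the linear system $Au=f$.

The second is the least $\alpha\geq0$ such that $|v|^2\le\alpha\|v\|^2$ whenever $P_0v=0$. Always $\alpha\le1/\lambda_1$. Let $\nu_k(X)$ denote the $k$th Ritz value of a subspace $X$. Weyl's inequality for $K=K^{1/2}P_0K^{1/2}+K^{1/2}(I-P_0)K^{1/2}$ gives

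$$1/\lambda_k\le1/\nu_k(V_0)+\alpha. \tag{1.4}$$

The third is the least $\beta$ such that, for all $v_i,w_i\in V_i$,

$$\sum_{i,l=1}^J|b(v_i,w_l)|\le\beta\|v\|\|w\|,\qquad\text{where }\|v\|^2=\sum_{i=1}^J\|v_i\|^2. \tag{1.5}$$

In particular, $\sigma_i\ge1/\beta$ for $i\ge1$, and any partial sum of the $v_i$ has $b$-norm at most $\sqrt\beta\|v\|$.

Fix $j$ with $\lambda_j<\lambda_{j+1}$ and put

$$g_j=1-\frac{\lambda_j}{\lambda_{j+1}},\qquad x(u)=\frac{\rho(u)-\lambda_j}{\lambda_{j+1}-\lambda_j},\qquad \theta=\min(\sigma_0,\lambda_{j+1}),\qquad \kappa=\theta\big(\beta+\sqrt{\alpha\beta}\big).$$

Let $N$ be the number of indices $i\ge1$ with $\sigma_i<2\theta$. Note that $N=0$ if $\beta\theta\le1/2$.

**Theorem 2** *Suppose that $N=0$ or $j=1$. If $x=x(u)\in(0,1)$, then*

$$x(Tu)\le x-\delta_j\,x(1-x),\qquad \delta_j=\frac{1-\gamma^2}{(1+\alpha\lambda_j/g_j)\,(1+4\kappa+\sqrt N)^2}. \tag{1.6}$$

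Thus the ratio $x/(1-x)$, which is the error measure of [KN03], is divided by at least $1+\delta_j$ in every sweep. If $\lambda_j=\lambda_1$ and $|u|=1$, the squared $a$-distance from $u$ to the eigenspace is at most $\lambda_{j+1}x(u)$. So (1.6) also controls the eigenvector.

**Lemma 2** *Let $y_i=y_{i-1}+d_i+\xi_i$ with $d_i\in V_i$, for $1\le i\le J$. Put $p_i=P_iy_i$ and $\Gamma^2=\|y_0\|^2-\|Ey_0\|^2$. Then*

$$\big|\,\|d\|-\Gamma\,\big|\le2\|p\|+\sum_i\|\xi_i\| .$$

*Proof.* We have

$$d_i=p_i-P_i(y_{i-1}+\xi_i),\qquad y_i=(I-P_i)(y_{i-1}+\xi_i)+p_i .$$

So $d$ is linear in the data $(y_0,\xi,p)$, and we may treat them separately. By Pythagoras and telescoping, $y_0$ alone produces $\|d\|=\Gamma$, and a single $\xi_i$ produces $\|d\|\le\|\xi_i\|$. For $p$ alone,

$$\|y_i\|^2=\|y_{i-1}\|^2-\|P_iy_{i-1}\|^2+\|p_i\|^2 .$$

Summing gives $\sum_i\|P_iy_{i-1}\|^2\le\|p\|^2$, so $\|d\|\le2\|p\|$. ∎

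**Lemma 3** *Let $\rho=\rho(u)\in(\lambda_j,\lambda_{j+1})$, and define*

$$s(v)^2=\sum_{k\le j}(\rho-\lambda_k)\,b(v,\varphi_k)^2,\qquad q=\frac{(\rho-\lambda_j)(\lambda_{j+1}-\rho)}{\lambda_{j+1}-\lambda_j}.$$

*Then $q|v|^2\le s(v)^2$ whenever $\rho(v)\le\rho$. Moreover,*

$$s(u)^2\le\|r(u)\|^2+(\lambda_j/g_j)\,|r(u)|^2 .$$

*Proof.* If $\rho(v)\le\rho$, then $\sum_{k>j}(\lambda_k-\rho)b(v,\varphi_k)^2\le s(v)^2$, with equality for $v=u$. Hence

$$|v|^2\le \frac{s(v)^2}{\rho-\lambda_j}+\frac{s(v)^2}{\lambda_{j+1}-\rho}=\frac{s(v)^2}q .$$

Put $c_k=b(u,\varphi_k)$ and $\Delta=\lambda_{j+1}-\lambda_j$. The equality case gives

$$\Delta\, s(u)^2=\sum_{k\le j}c_k^2(\lambda_k-\rho)^2\frac{\rho-\lambda_j}{\rho-\lambda_k}+\sum_{k>j}c_k^2(\lambda_k-\rho)^2\frac{\lambda_{j+1}-\rho}{\lambda_k-\rho}.$$

Each fraction is at most $\Delta/\lambda_k+\lambda_j\lambda_{j+1}/\lambda_k^2$. For $k\le j$ this holds because the fraction is at most one. For $k>j$ the fraction is at most

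$$\frac{\Delta}{\lambda_k-\lambda_j}=\frac{\Delta}{\lambda_k}+\frac{\lambda_j}{\lambda_k}\cdot\frac{\Delta}{\lambda_k-\lambda_j}\le\frac{\Delta}{\lambda_k}+\frac{\lambda_j\lambda_{j+1}}{\lambda_k^2}.$$

The claim follows, since $r(u)=\sum_k c_k(1-\rho/\lambda_k)\varphi_k$. ∎

*Proof of Theorem 2.* Let $u_i$ be the result of step $i$, and write $\rho_i=\rho(u_i)$ and $r_i=r(u_i)$. Then $P_ir_i=0$ and $\rho_i\le\rho_0\le\theta$.

The function $t-\delta_jt(1-t)$ is nonnegative and increasing on $[0,1]$. We may therefore assume $\rho_0>\lambda_j$, and it suffices to prove

$$D:=\rho_0-\rho_J\ge\delta_jq,$$

where $q$ and $s$ are those of Lemma 3 for $u_0$. By (1.4),

$$D\le\rho_0-\lambda_1\le\alpha\lambda_1\rho_0\le\alpha\theta^2. \tag{1.7}$$

*Scaling.* Put $z_i=u_i-u_{i-1}$ and scale the iterates as follows.

- If $\sigma_i\ge2\theta$, scale $u_i$ so that $z_i\in V_i$. Put $d_i=z_i$ and $\xi_i=0$.
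- Otherwise $j=1$, and both $u_{i-1}$ and $u_i$ have a nonzero $\varphi_1$-component. Scale $u_i$ so that $b(z_i,\varphi_1)=0$. Put $d_i=0$ and $\xi_i=(I-\rho_iK)z_i$.

Let $D_i=\rho_{i-1}-\rho_i$ and $\varepsilon^2=\sum_iD_i|u_{i-1}|^2$. The vector $u_i$ is in the kernel of $a-\rho_ib$ on $\operatorname{span}\{u_{i-1}\}+V_i$, so

$$\|z_i\|^2-\rho_i|z_i|^2=D_i|u_{i-1}|^2. \tag{1.8}$$

In the first case, the left side is at least $(1-\min(\tfrac12,\beta\theta))\|d_i\|^2$. In the second case it is at least $\|\xi_i\|^2$, because $0\le I-\rho_iK\le I$ on the orthogonal complement of $\varphi_1$. Therefore

$$\|d\|\le\min(\sqrt2,\,1+\beta\theta)\,\varepsilon,\qquad \sum_i\|\xi_i\|\le\sqrt N\,\varepsilon. \tag{1.9}$$

*Comparison with the linear sweep.* We have $r_i-r_{i-1}=(I-\rho_iK)z_i+D_iKu_{i-1}$. Hence

$$y_i:=r_0+\sum_{l=1}^i(d_l+\xi_l)=r_i+Kf_i,\qquad f_i=\sum_{l=1}^i(\rho_ld_l-D_lu_{l-1}).$$

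Thus $p_i=P_iy_i=P_iKf_i$, and (1.5) gives

$$\|p\|^2=\sum_ib(p_i,f_i)\le\beta\theta\|p\|\|d\|+\sqrt\beta\,\|p\|\sum_lD_l|u_{l-1}| .$$

The last sum is at most $\sqrt D\,\varepsilon$. With (1.7) we obtain

$$\|p\|\le\beta\theta\|d\|+\theta\sqrt{\alpha\beta}\,\varepsilon. \tag{1.10}$$

Since $P_0r_0=0$, we have $\Gamma^2\ge(1-\gamma^2)\|r_0\|^2$. Lemma 2, (1.9) and (1.10) now yield

$$\sqrt{1-\gamma^2}\,\|r_0\|\le\big(1+4\beta\theta+2\theta\sqrt{\alpha\beta}+\sqrt N\big)\varepsilon. \tag{1.11}$$

*Conclusion.* Steps of the second kind do not change the component measured by the seminorm $s$. Also $s(v)^2\le(\rho_0-\lambda_1)|v|^2$ for every $v$. So $\bar s=\max_is(u_i)$ satisfies

$$\bar s\le s(u_0)+\theta\sqrt{\alpha\beta}\,\|d\| .$$

Lemma 3 and $P_0r_0=0$ give $s(u_0)^2\le(1+\alpha\lambda_j/g_j)\|r_0\|^2$. Combining these bounds with (1.9) and (1.11), we find $\bar s^2\le\varepsilon^2/\delta_j$.

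On the other hand, the first part of Lemma 3 gives $\varepsilon^2\le D\bar s^2/q$ and $\bar s>0$. Hence $D\ge\delta_jq$. ∎

Some restriction is needed when $j\ge2$. In $\mathbb R^4$ take $M=I$ and the coordinate axes as subspaces. Let $A$ be $2I$ plus the permutation matrix of $(1\,3)(2\,4)$. The algorithm may then cycle through the coordinate vectors with $\rho=2$, although the eigenvalues are $1,1,3,3$.

We now show that (1.6) is sharp. For $j=1$, write $g=g_1$. Let $\delta_*$ be the largest number that can replace $\delta_1$ in (1.6) for all $u$ with $0<x(u)<1$.

**Theorem 3** *Let $\lambda_1<\lambda_2$, $\varphi_1\notin V_0$ and $\kappa<1/3$.*

*(a) If $\alpha\lambda_1<g$, then*

$$\frac{1}{(1+4\kappa)^2(1+\alpha\lambda_1/g)}\le\frac{\delta_*}{1-\gamma^2}\le\frac{1}{(1-3\kappa)^2(1-\alpha\lambda_1/g)}.$$

*(b) Let $\zeta$ be the $a$-distance from $\varphi_2/\|\varphi_2\|$ to $V_0+\operatorname{span}\{\varphi_1\}$. If $\zeta>0$, then*

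$$\delta_*\le\min\Big\{1,\ \frac{g}{(1-3\kappa)^2\zeta^2}\Big\}.$$

*Proof.* Here $N=0$, so the lower bound in (a) is Theorem 2. The bound $\delta_*\le1$ follows from $x(Tu)\ge0$ by letting $x\to0$.

Take $w$ with $\|w\|=1$, $P_0w=0$ and $a(w,\varphi_1)\ne0$. Such vectors are dense in the unit sphere of the $a$-orthogonal complement of $V_0$. Let $u$, with $|u|=1$, minimize $\rho$ on the hyperplane $a(w,\cdot)=0$. This hyperplane contains $V_0$. We have $r(u)=tw$ for some $t$, and $\rho=\rho(u)>\lambda_1$.

Suppose $\rho<\lambda_2$. Then the coarse step leaves $u$ unchanged, and we use the preceding proof with $u_0=u$. By (1.8) and (1.10), $\varepsilon\le\|d\|$ and $\|p\|\le\kappa\|d\|$. Lemma 2 then gives $\|d\|\le\Gamma/(1-2\kappa)$. Next,

$$t^2=\rho^2\,b(u,Ku)-\rho\le\rho(\rho-\lambda_1)/\lambda_1. \tag{1.12}$$

With (1.7), this shows $\sqrt\beta\,\Gamma\le\sqrt\beta\,|t|\le\kappa$. So

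$$|u_i|\ge1-\sqrt\beta\|d\|\ge\frac{1-3\kappa}{1-2\kappa},$$

and therefore

$$\delta_*\le\frac Dq\le\frac{\varepsilon^2}{q\min_i|u_i|^2}\le\frac{t^2\,(1-\|Ew\|^2)}{(1-3\kappa)^2\,q}. \tag{1.13}$$

In case (a), (1.4) gives $\rho\le\sigma_0<\lambda_2$. By (1.12) and (1.4),

$$\frac q{t^2}\ge\frac{1/\rho-1/\lambda_2}{1/\lambda_1-1/\lambda_2}\ge1-\frac{\alpha\lambda_1}g .$$

Now let $\|Ew\|\to\gamma$ in (1.13).

In case (b), let $w$ tend to a unit vector $w_0$ that is $a$-orthogonal to $V_0$ and $\varphi_1$ and has $a(w_0,\varphi_2)^2=\zeta^2\lambda_2$. Then $\rho\to\lambda_1$. We have

$$t\,a(w,\varphi_2)=(\lambda_2-\rho)\,b(u,\varphi_2),\qquad b(u,\varphi_2)^2\le x(u).$$

Hence $t^2a(w,\varphi_2)^2\le(\lambda_2-\lambda_1)q$. Insert this in (1.13) and pass to the limit. ∎

## 1.4 Two-level and multilevel methods

Let $\Omega$ be a polygon. Let $V_0$ be the linear finite element space on a shape regular, quasi-uniform triangulation of size $H$, and let $V$ be obtained by uniform refinements. We consider two choices of $V_1,\dots,V_J$:

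1. The spaces of subdomains of diameter $O(H)$, with each point covered a bounded number of times. This is the two-level method of [CS96].
2. The spans of the nodal basis functions on all refined levels, each visited a bounded number of times. This includes the V-cycle of [MM89].

In both cases $\beta\le CH^2$. To see this, bound the left side of (1.5) by the product of the $L^2$ norms of the functions $\sum_i|v_i(\cdot)|$ and $\sum_l|w_l(\cdot)|$. In the first case, Friedrichs' inequality and the bounded overlap bound the first norm by $CH\|v\|$. In the second case, level $l$ contributes at most $C2^{-l}H\|v\|$, and we sum over $l$.

The Aubin–Nitsche argument shows that $\alpha\to0$ as $H\to0$, uniformly in the fine meshsize $h$. Under $H^2$ regularity, $\alpha\le CH^2$.

The linear theory gives $\gamma\le\gamma_0<1$ independently of $h$, $H$ and $J$. This holds for the first choice with overlap proportional to $H$ [BPWX91], [Xu92]. It holds for the second with smooth coefficients and V-cycle ordering [Xu92], [BP93].

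Since $\sigma_0$ stays bounded as $H\to0$, we have $\beta\sigma_0\le1/2$ for $H\le H_0$, where $H_0$ depends neither on $h$ nor on the gaps. Then $\sigma_0=\sigma$ and $N=0$, and Theorem 2 holds in every gap with

$$\delta_j\ge c\,(1-\gamma^2)\,\frac{g_j}{g_j+\alpha\lambda_j}.$$

Under the hypotheses of Theorem 3(a) and $H^2$ regularity,

$$\delta_*=(1-\gamma^2)\big(1+O(H^2/g)\big)\qquad\text{as }H^2/g\to0 .$$

This is a relative estimate, so it remains informative when the overlap is small and $\gamma$ is close to one.

For the model problem we can verify all the hypotheses and cover arbitrarily small gaps.

**Theorem 4** *Consider the Laplacian on a convex polygon, with either decomposition, at least two refinements, and $\lambda_1<\lambda_2$. There are constants $c_0,c,C>0$, depending only on the shape and covering constants above, such that the following holds when $\lambda_2H^2\le c_0$. Algorithm 1 converges to the lowest eigenpair from almost every initial vector, and*

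$$c\,(1-\gamma^2)\,\frac g{g+\lambda_1H^2}\le\delta_*\le C\,\frac g{g+\lambda_1H^2}.$$

*If $g<c\lambda_1H^2$, then $\sigma_0>\lambda_2$ and $\varphi_2$ is a fixed point, so "almost every" cannot be replaced by "every".*

*Proof.* On a convex domain the $H^2$ seminorm of the Dirichlet solution is bounded by the $L^2$ norm of the data. So $\alpha\le CH^2$ with $C$ independent of the domain. For small $c_0$, (1.4) gives $\sigma_0\le2\lambda_1$, and we have $\beta\sigma_0\le1/2$ and $\kappa\le1/4$.

We claim that for each $f\in V\setminus\{0\}$ with $\rho(f)\le2\lambda_2$ there is a nonzero $w\in V$ such that

$$P_0w=0,\qquad b(f,w)\ge cH|f|\,\|w\|. \tag{1.14}$$

In each coarse triangle $\tau$, choose a nodal function $\chi_\tau$ of the second refinement supported in that triangle. Coarse functions are linear on $\tau$, so $P_0\chi_\tau=0$. Let $\bar f$ take the value $f_\tau=\int f\chi_\tau/\int\chi_\tau$ on $\tau$, and put $w=\sum_\tau f_\tau\chi_\tau$. Then

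$$b(f,w)\ge c\|\bar f\|_{L^2}^2,\qquad \|w\|\le CH^{-1}\|\bar f\|_{L^2}.$$

Poincaré's inequality gives $\|f-\bar f\|_{L^2}\le CH\|f\|\le|f|/2$ for small $c_0$. This proves (1.14).

First take for $f$ a coarse minimizer $\psi$ with $|\psi|=1$. Since $a(r(\psi),w)=-\sigma_0b(\psi,w)$, we get $\|r(\psi)\|\ge cH\sigma_0>0$. So Theorem 1(b) applies and $\varphi_1\notin V_0$. The inequality in (1.12) holds for any $b$-normalized vector, and for $\psi$ it gives $1-\lambda_1/\sigma_0\ge c\lambda_1H^2$. This proves the last assertion.

Next take $f=\lambda_2\varphi_2+t\lambda_1\varphi_1$ with $t\in\mathbb R$. For every $v_0\in V_0$,

$$a(\varphi_2+t\varphi_1-v_0,w)=b(f,w)\ge cH\lambda_2\|w\| .$$

Hence $\zeta^2\ge c\lambda_2H^2$. The two bounds on $\delta_*$ follow from Theorems 2 and 3(b). ∎

## 1.5 Block formulation

By Theorem 4, the bound for a single vector must deteriorate as the gap closes. We now show that iterating with a subspace avoids this. Block iterations of this type were used by Hetmaniuk [Het07].

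**Algorithm 2 (One block sweep, $X\mapsto X'$, $\dim X=m$)**

> for $i=0:J$
> &emsp;replace $X$ by the span of the $m$ lowest Ritz vectors of $X+V_i$
> end

Put $e(X)=\sum_{k\le m}(\nu_k(X)-\lambda_k)$. In this section we assume $\dim V_0\ge m$ and write

$$\theta=\nu_m(V_0),\qquad g=1-\theta/\lambda_{m+1},\qquad \tau=\sqrt m\,\theta\big(\beta+\sqrt{\alpha\beta}\big).$$

**Theorem 5** *If $g>0$ and $\tau\le1/4$, then for every $X$ of dimension $m$,*

$$e(X')\le(1-\delta)\,e(X),\qquad \delta=\frac{1-\gamma^2}{(1+\alpha\theta/g)(1+C\tau)^2},$$

*where $C$ is an absolute constant.*

*Proof.* We extend $a$ and $b$ to blocks of $m$ columns by summing over the columns. Lemma 2 and (1.5) remain valid.

Let $X_i$ be the result of step $i$. Its Ritz values are at most $\theta$. By (1.4), $D:=e(X_0)-e(X_J)$ satisfies

$$D\le e(X_0)\le m\alpha\theta^2,\qquad\text{so}\quad \beta D\le\tau^2. \tag{1.15}$$

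Choose a $b$-orthonormal basis $U_0$ of $X_0$. For $i\ge1$ we have $\sigma_i\ge4\theta$, so

$$W_i:=X_{i-1}\oplus V_i=X_i\oplus V_i .$$

Hence $X_i$ has a basis $U_i=U_{i-1}+d_i$, where the columns of $d_i$ lie in $V_i$. Put

$$G_i=U_i^TMU_i,\qquad L_i=G_i^{-1}U_i^TAU_i,\qquad R_i=U_i-KU_iL_i,\qquad t=\sqrt\beta\,\|d\| .$$

The columns of $R_i$ are $a$-orthogonal to $W_i$, and $P_0R_0=0$. Since $|U_i-U_0|\le t$, the eigenvalues of $G_i^{1/2}$ lie in $[1-t,1+t]$.

*Step 1: the decrease controls the corrections.* Let $\Pi$ be the projection of $W_i$ onto $X_i$ along the remaining Ritz vectors. It is orthogonal for both $a$ and $b$. On its kernel, $\rho\ge\nu_{m+1}(W_i)\ge\sigma_i\ge1/\beta$.

Put $\hat U=U_{i-1}G_{i-1}^{-1/2}$ and $Z=(I-\Pi)\hat U$. Expanding $\Pi\hat U$ in the Ritz basis of $X_i$ and using Bessel's inequality, we get

$$\sum_k\nu_k(X_i)-\|\Pi\hat U\|^2\le\theta\,(m-|\Pi\hat U|^2)=\theta|Z|^2\le\tau\|Z\|^2 .$$

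Also $\sum_k\nu_k(X_{i-1})=\|\Pi\hat U\|^2+\|Z\|^2$. So step $i$ lowers $e$ by at least $(1-\tau)\|Z\|^2$.

Now $Z=-(I-\Pi)d_iG_{i-1}^{-1/2}$, and $\|\Pi v\|^2\le\theta|v|^2\le\tau\|v\|^2$ for $v\in V_i$. Summing over $i$ gives $(1-\tau)\|d\|\le(1+t)\sqrt D$. With (1.15) this implies

$$t\le2\tau\le\tfrac12,\qquad \|d\|\le\frac{\sqrt D}{1-2\tau},\qquad \|G_i^{-1}\|_2\le4,\qquad \|L_i\|_2\le3\theta. \tag{1.16}$$

*Step 2: the corrections control the residual.* The relations $U_{l-1}^TAR_l=0$ and $d_l^TAR_l=0$ give

$$G_{l-1}(L_l-L_{l-1})=L_l^TU_l^TMd_l-U_{l-1}^TMd_lL_l-d_l^TAd_l .$$

Write $\|U_l^TMd_l\|_F=b(U_l,d_lF_l)$ with $\|F_l\|_F=1$, and insert $U_l=U_0+\sum_{i\le l}d_i$. Then (1.5) gives

$$\sum_l\|U_l^TMd_l\|_F\le\sqrt m\,t+t^2\le2\sqrt m\,t .$$

The same bound holds with $U_{l-1}$ in place of $U_l$. By (1.16),

$$\sqrt\beta\sum_l\|L_l-L_{l-1}\|_F\le\big(48\sqrt m\,\theta\beta+4t\big)\|d\|\le56\,\tau\|d\| .$$

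Apply Lemma 2, with $\xi=0$, to $y_i=R_0+\sum_{l\le i}d_l=R_i+Kf_i$, where

$$f_i=U_iL_i-U_0L_0=\sum_{l\le i}\big(d_lL_l+U_{l-1}(L_l-L_{l-1})\big).$$

As in the proof of (1.10), the identity $\|p\|^2=\sum_ib(p_i,f_i)$ gives $\|p\|\le(3+\tfrac32\cdot56)\tau\|d\|$. Therefore

$$(1-\gamma^2)\|R_0\|^2\le(1+C\tau)^2D. \tag{1.17}$$

*Step 3: the residual controls the error.* We decouple the problem by principal vectors, as in [AV24]. Choose the columns of $U_0$ in the form $u_k=c_k\psi_k+s_kw_k$, with $c_k^2+s_k^2=1$. Here the $\psi_k$ form a $b$-orthonormal basis of $\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$. The $w_k$ with $s_k\neq0$ are $b$-orthonormal and orthogonal to that space. Then

$$e(X_0)=\sum_{s_k\ne0}e_k,\qquad e_k=s_k^2\big(\rho(w_k)-\rho(\psi_k)\big)\ge0 .$$

Fix $k$ with $s_k\ne0$, and let $r$ be the $k$th column of $R_0$. The vector $v=c_kw_k-s_k\psi_k$ is $b$-orthogonal to $X_0$. Hence

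$$a(r,v)^2=a(u_k,v)^2=e_k\big(\rho(w_k)-\rho(u_k)\big)\ge e_k\big(\rho(w_k)-\theta\big).$$

Put $\mu=\theta/g$. The function $\omega(\lambda)=\lambda^2/(\lambda+\mu)$ is increasing, and $\omega(\lambda)\le\lambda-\theta$ for $\lambda\ge\lambda_{m+1}$. By the Cauchy–Schwarz inequality,

$$a(r,v)^2\le\big(\|r\|^2+\mu|r|^2\big)\sum_l\omega(\lambda_l)\,b(v,\varphi_l)^2\le\big(\|r\|^2+\mu|r|^2\big)\big(\rho(w_k)-\theta\big).$$

Since $P_0r=0$, summation gives $e(X_0)\le(1+\alpha\theta/g)\|R_0\|^2$. With (1.17) we obtain $D\ge\delta\,e(X_0)$. Finally, $e(X_0)\le e(X)$. ∎

The block size can be chosen on the coarse grid so that no gap assumption remains.

**Corollary 1** *Let $n_0$ be the number of Ritz values of $V_0$ below $2\sigma_0$. Suppose that*

$$\dim V_0>n_0,\qquad 16\,n_0\sigma_0\max(\alpha,\beta)\le1 .$$

*Choose $m\le n_0$ maximizing $\nu_{m+1}(V_0)/\nu_m(V_0)$. Then, from every initial subspace, the iterate $X^k$ after $k\ge1$ sweeps satisfies*

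$$0\le\nu_1(X^k)-\lambda_1\le e(X^k)\le\frac{\sigma_0}4\big(1-c(1-\gamma^2)\big)^k,$$

*with an absolute constant $c>0$.*

*Proof.* We have $\theta<2\sigma_0$, so $\tau\le1/4$ and $\alpha\theta\le1/(8n_0)$. The maximal ratio is at least $2^{1/n_0}$. By (1.4),

$$g\ge1-2^{-1/n_0}-\alpha\theta\ge\frac1{2n_0}-\alpha\theta\ge\alpha\theta,\qquad g>0 .$$

Thus $\delta\ge c(1-\gamma^2)$ in Theorem 5. After the first coarse step, (1.15) gives $e\le\sigma_0/4$, and the proof of Theorem 5 applies from that point on. ∎

In the setting of Section 1.4, $n_0$ is at most the number of eigenvalues of (1.1) below $2\sigma_0$, so it stays bounded. The hypotheses of Corollary 1 therefore hold for all $H$ below a threshold that involves neither $h$ nor the distances between eigenvalues.
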